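# A Square-Root Law for the Width of Robust Mean Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum-distance summaries make a frozen neural posterior estimator robust while reading the test data through an average of $K$ fixed features. We ask how large $K$ must be when the features may be designed freely. Suppose the laws of the simulator span a linear space of dimension $p$, on any sample space. We prove that, for every $\lambda>1$, there are $K=\exp(\widetilde O(1+\sqrt p/(\lambda-1)))$ features for which compression costs no more than multiplying the contamination level by $\lambda$. Classical constructions have $p/\lambda^2$ in the exponent. The same bound holds locally for every regular simulator with $p$ parameters. We also give a model that needs $K\ge\frac12\exp(c\sqrt p/\lambda)$ bounded features. The worst-case width for constant-factor robustness is therefore $\exp(\widetilde\Theta(\sqrt p))$. For a $d$-dimensional Gaussian mean in a ball of radius $2\sqrt d$, contamination $\varepsilon\le1/20$ and $K\ge(d/\varepsilon)^C$, the optimal large-sample bias is $\Theta(\varepsilon(1+\sqrt d/\log K))$. The general upper bound is an existence result. It rests on a structure theorem for real matrices of low rank.

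## 1 Introduction

A neural posterior estimator (NPE) is trained once on simulations and then applied to many datasets. Outliers in a new dataset can move its summary statistic far from anything seen in training. Khoo, Prangle, Liu and Beaumont (2026) address this by leaving the network untouched and repairing its input. Their *minimum-distance summary* (MDS) is the summary whose predicted mean embedding best matches the embedding of the observations. Their implementation uses 512 random Fourier features.

This design depends on a premise: a list of averages, chosen before the contamination is seen, retains what is needed to undo it. Khoo et al. prove that the sensitivity to infinitesimal contamination is finite. They also suggest that harder problems may call for other kernels or for learned features. This leaves open how much robustness the best possible features can retain.

Two answers are classical for a model of linear dimension $p$. With $p$ features, the contamination level is effectively multiplied by at most $\sqrt p$ (Lewis, 1978). With $e^{O(p)}$ features, one for each test in a net, the factor is constant (Yatracos, 1985). Polytope approximation interpolates between them, giving factor $\lambda$ with $\log K$ about $p/\lambda^2$ (Barvinok, 2014).

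We show that the correct exponent is the square root of this one. For $\lambda\ge2$, and up to powers of $\log p$, the worst-case width satisfies
$$\log K\approx 1+\sqrt p/\lambda .$$
The upper bound assumes nothing about tails, smoothness or the dimension of the observations. It gives a finite-sample guarantee for an MDS in which the Euclidean distance between embeddings is replaced by another norm. The lower bound covers all bounded features, learned or not, and every way of processing their population means.

## 2 Background

**Notation.** The simulator is a Markov kernel $\theta\mapsto P_\theta$ into a measurable space $\mathcal X$. For a finite signed measure $\Delta$, write $\Delta f=\int f\,d\Delta$ and $\|\Delta\|=\sup_{|f|\le1}|\Delta f|$. The Euclidean norm is $|\cdot|$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are absolute.

| Symbol | Meaning |
|---|---|
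| $z:\mathcal X\to\mathbb R^K$ | Bounded measurable feature map of width $K$ |
| $Pz$ | Mean embedding of $P$ |
| $q(\cdot\mid s)$ | Frozen posterior estimator |
| $L$ | $\log(ep)$ |

### 2.1 Decoders and Minimum-Distance Summaries

The *predictive decoder* of $q$ is $P_s=\int P_\theta\,q(d\theta\mid s)$. For an exact posterior, this is the decoder in the consistency analysis of Khoo et al. Its embedding $P_sz$ can be learned offline. Given observations with empirical law $\hat P_N$, their feature-based MDS minimizes $|P_sz-\hat P_Nz|$ over $s$.

### 2.2 Contamination

An *$\varepsilon$-contamination* of $P$ is a law $(1-\varepsilon)P+\varepsilon Q$, with $Q$ arbitrary. Two laws have a common $\varepsilon$-contamination exactly when
$$\|P-P'\|\le 2\varepsilon/(1-\varepsilon) \tag{1}$$
(see Chen, Gao and Ren, 2018). In that case no amount of data separates them.

## 3 Methodology

### 3.1 The Inflation Factor of an Embedding

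Let $\mathcal F_z$ be the span of $1,z_1,\dots,z_K$, and define
$$\|\Delta\|_z=\sup\{|\Delta f|: f\in\mathcal F_z,\ \sup|f|\le1\},\qquad 
\Lambda(z)=\sup_{P_\theta\ne P_{\theta'}}\frac{\|P_\theta-P_{\theta'}\|}{\|P_\theta-P_{\theta'}\|_z}.$$
We call $\Lambda(z)$ the *inflation factor*. Comparing the next lemma with (1) shows that it is the worst-case factor by which compression multiplies the contamination odds $\varepsilon/(1-\varepsilon)$.

**Lemma 3.1.** *Let $0<\varepsilon<1$.*

1. *If $P$ and $P'$ have $\varepsilon$-contaminations with equal embeddings, then $\|P-P'\|_z\le2\varepsilon/(1-\varepsilon)$. If this inequality is strict, such contaminations exist.*
2. *Suppose $\Lambda(z)\le\lambda<1/\varepsilon$, and fix any pseudometric loss on the parameters. Some function of the population embedding has worst-case error at level $\varepsilon$ at most twice the minimax error attainable from the entire contaminated law at level $\lambda\varepsilon$.*

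*Proof.* See Appendix A.5.

### 3.2 Summaries from Bounded Witnesses

A *witness* is a function $f_i=\langle a_i,z\rangle$ with $\sup|f_i|\le1$. Given witnesses $f_1,\dots,f_n$, define
$$s^*\in\arg\min_s\ \max_{i\le n}\big|\langle a_i,\,P_sz-\hat P_Nz\rangle\big|. \tag{2}$$
We assume that a minimizer exists. As in MDS, the network stays frozen and the data enter only through $\hat P_Nz$.

The gain comes from taking $n$ much larger than $K$. The difficulty is that each witness must be bounded at every point of $\mathcal X$, since an outlier can be placed anywhere.

## 4 Theory

### 4.1 Sufficient Width

**Theorem 4.1.** *Let $E$ be a $p$-dimensional space of finite signed measures on any measurable space, and let $\lambda>1$. There are a feature map $z$ of width $K$ and witnesses $f_1,\dots,f_n$ such that*
$$\max_i|\Delta f_i|\ge\|\Delta\|/\lambda\qquad\text{for all }\Delta\in E,$$
*where*
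$$\log K\le C\Big(1+\frac{\sqrt p}{\lambda-1}\Big)\log^6(ep),\qquad 
\log n\le p\log\frac{9\lambda(\lambda+1)}{\lambda-1}. \tag{3}$$
*In particular, $\Lambda(z)\le\lambda$ for every simulator whose laws lie in $E$.*

*Proof.* See Appendices A.1–A.4.

**Proof Sketch.** Discretization and minimax duality reduce the problem to finding a bounded matrix of low complexity that correlates with a given matrix of rank $p$. After rescaling, the given entries are inner products $t$ of unit vectors. A smoothed sign of $t$ at resolution $1/k$ costs $e^{O(k)}$ features. Resolution near $1/\sqrt p$ would suffice if the second moment of $t$ were not carried by rare large values.

To remove this obstruction, we partition the matrix into rectangles by minimizing a potential. Minimality forces quadratic forms to concentrate on each rectangle. The central step, Proposition A.4, turns that concentration into a fourth-moment bound for $t$.

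**Corollary 4.2.** *Suppose all $P_\theta$ lie in $E$, and use the witnesses of Theorem 4.1 in (2). Draw $N$ observations independently from $P_{\theta_0}$. With probability at least $1-\alpha$, for every way of replacing at most $\varepsilon N$ of them,*
$$\|P_{s^*}-P_{\theta_0}\|\le\lambda\Big(\inf_s\|P_s-P_{\theta_0}\|+4\varepsilon+\sqrt{8\log(2n/\alpha)/N}\Big).$$

*Proof.* See Appendix A.5.

The infimum is at most the predictive error obtained by querying $q$ at the summary of the clean data. For fixed $\lambda$ and $\alpha$, the sampling term is $O(\sqrt{p/N})$, despite the width of the embedding.

**Corollary 4.3.** *Suppose $\theta\mapsto P_\theta$ is continuously differentiable in total variation near $\theta_0\in\mathbb R^p$, with injective derivative at $\theta_0$. For every $\lambda>1$, some feature map satisfying the width bound in (3) has $\Lambda(z)\le\lambda$ on a neighborhood of $\theta_0$.*

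*Proof.* See Appendix A.5.

### 4.2 Necessary Width

**Theorem 4.4.** *Let $d\ge4$. For $|\theta|\le1$, let $P_\theta$ have density $1+\langle\theta,x\rangle$ with respect to the uniform law on the unit sphere of $\mathbb R^d$. This model has linear dimension $p=d+1$, and every feature map of width $K$ satisfies*
$$\Lambda(z)\ge c\sqrt p/\log(2K).$$

*Proof.* See Appendix B.1.

**Proof Sketch.** Averaged around a random axis, all $K$ features behave like polynomials of degree $O(\log K)$ near the equator. Bernstein's inequality limits the slope of every bounded combination of them.

**Remark 4.5.** The choice of norm in (2) matters. In this model, take any kernel with diagonal at most one. Bessel's inequality gives $\mathbb E_v\,\mathrm{MMD}^2(P_v,P_{-v})\le4/d^2$ for a uniform unit vector $v$, whereas $\|P_v-P_{-v}\|\asymp d^{-1/2}$. The maximum mean discrepancy (MMD) thus understates some distances by a factor of order $\sqrt d$, whatever the width.

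## 5 Related Works

The robustness of minimum-MMD estimation is studied by Briol et al. (2019) and Chérief-Abdellatif and Alquier (2022). Bharti et al. (2026) prove bounded posterior influence for an amortized method. Chen et al. (2026) recover Gaussian posterior means from a full corrupted sample. None of these optimizes over embeddings of a given width. Our criterion is a version of the lower isometry condition of compressive learning (Gribonval et al., 2021). The deduction of Corollary 4.2 is the usual minimum-distance argument (Yatracos, 1985; Donoho and Liu, 1988).

The closest general upper bounds we know are those of Lewis, Yatracos and Barvinok cited above. Subspaces of $L_1$ also embed in nearly linear dimension (Talagrand, 1990). Those maps are not controlled on measures outside the subspace, so they give no protection against contamination.

Square-root exponents appear in work on the log-rank conjecture, for Boolean matrices (Lovett, 2016) and for reweightings with a nearly rank-one mean (Barak, Kothari and Steurer, 2017). These results and stochastic localization (Eldan, 2013) motivated our use of rectangles and Gaussian observations. Our matrix theorem allows arbitrary real entries and captures almost all of their absolute mass. The normalization in Lemma A.2 is in the spirit of Lewis (1978) and Forster (2002). The passage from factorization norm to rank follows Lee and Shraibman (2009).

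Our lower bounds adapt the polynomial method of Razborov (2003) and moment matching in a hidden direction (Diakonikolas, Kane and Stewart, 2017). The closest statistical result is that of Dagan and Feldman (2020), who prove exponential lower bounds for learning large-margin classifiers from nonadaptive statistical queries.

## 6 Examples

### 6.1 Gaussian Model

The first benchmark of Khoo et al. is $P_\theta=\mathcal N(\theta,I_d)$. Its linear dimension is infinite, but its symmetry allows a global answer with no logarithmic gap. Define
$$B(K,\varepsilon)=\inf_{z,\,T}\ \sup_{|\theta|\le2\sqrt d}\ \sup_Q\big|T\big((1-\varepsilon)P_\theta z+\varepsilon Qz\big)-\theta\big|,$$
where $z$ has width $K$ and $T$ is any function. The clean sample mean converges to $\theta$, so $B$ is the best population-level error in recovering that summary.

**Theorem 6.1.** *Let $d\ge4$ and $0<\varepsilon\le1/20$. For every $K\geq1$,*
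$$B(K,\varepsilon)\ge c\,\varepsilon\big(1+\sqrt d/\log(2Kd)\big).$$
*If $K\ge(d/\varepsilon)^C$, then $B(K,\varepsilon)\asymp\varepsilon\big(1+\sqrt d/\log K\big)$.*

*Proof.* See Appendix B.2.

Learning polynomially many features therefore improves on the bias $\varepsilon\sqrt d$ by at most a logarithmic factor.

### 6.2 Mixture Models

Suppose each observation comes from one of $p$ fixed simulators, with unknown proportions. One example is a collection of images of a molecule with $p$ conformations. Corollary 4.2 applies globally. Its constants do not depend on the image size, the noise law or the overlap between components.

### 6.3 A Nonlinear Model

The locality in Corollary 4.3 cannot be dropped. On the uniform cube $\{\pm1\}^{p+1}$, take the densities
$$1+x_0\prod_{i=1}^p(1-\theta_i+\theta_ix_i),\qquad\theta\in[0,1]^p.$$
The vertices give $2^p$ densities $1+\chi$, with the functions $\chi$ orthonormal and the laws at mutual distance one. The squared $L^2$ norms of the projections of these $\chi$ onto $\mathcal F_z$ sum to at most $K+1$. Taking the two smallest gives $\Lambda(z)\ge\frac12\sqrt{2^p/(K+1)}$.

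## 7 Conclusion

For models of linear dimension $p$, the worst-case number of fixed averages needed to retain robustness up to a constant factor is $\exp(\widetilde\Theta(\sqrt p))$. This is far smaller than a net of tests, and larger than any polynomial. The dimension of the observations plays no role.

**Limitations.** The construction in Theorem 4.1 uses the model densities and is not an efficient training algorithm. Its exponent exceeds the lower bound by a factor of up to $\log^6(ep)$, and we do not claim that its dependence on $\lambda-1$ is optimal near one. The lower bounds concern population embeddings and contamination that may depend on the features. They do not cover features chosen after inspecting the test data.

**Future Works.** It remains open whether the logarithmic factors can be removed, and whether suitable witnesses can be learned from simulations alone.

## Appendix A. Proofs of Theorem 4.1 and Its Consequences

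For a finite real matrix $G$, put $\|G\|_1=\sum_{i,j}|G_{ij}|$. Taking infima over Euclidean factorizations $G_{ij}=\langle a_i,b_j\rangle$, define
$$\gamma_2(G)=\inf\ \max_i|a_i|\,\max_j|b_j|,\qquad 
\Phi(G)=\inf\Big(\sum_i|a_i|\Big)\Big(\sum_j|b_j|\Big).$$
The quantity $\gamma_2$ is a norm and is submultiplicative under entrywise products. We use two further standard facts.

**(F1)** Let $H$ be $n\times m$ with $\gamma_2(H)\le M$, where $M\geq1$, and let $0<\eta<1$. By the Johnson–Lindenstrauss lemma, some matrix of rank at most $CM^2\eta^{-2}\log(n+m)$ is within $\eta$ of $H$ in every entry.

**(F2)** (Tropp, 2015, Theorem 4.1.1.) Let $A_i$ be $d_1\times d_2$ matrices and $g_i$ independent standard Gaussians. With $v=\max(\|\sum A_iA_i^\top\|_{\rm op},\|\sum A_i^\top A_i\|_{\rm op})$,
$$\Pr\Big(\big\|\sum g_iA_i\big\|_{\rm op}\ge x\Big)\le(d_1+d_2)e^{-x^2/(2v)}.$$

Theorem 4.1 will follow from a statement about matrices.

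**Theorem A.1.** *For every real matrix $G$ of rank at most $p$ and every $\lambda>1$, there is a matrix $H$ with entries in $[-1,1]$ such that*
$$\sum_{i,j}G_{ij}H_{ij}\ge\|G\|_1/\lambda,\qquad \gamma_2(H)\le \exp\Big(CL^6\Big(1+\frac{\sqrt p}{\lambda-1}\Big)\Big).$$

### A.1 Partition into Stable Rectangles

**Lemma A.2.** *Let $G\ne0$ have rank at most $p$. After deleting zero rows and columns, we can write*
$$G_{ij}=\Phi(G)\,\mu_i\nu_j\langle u_i,v_j\rangle,$$
*where $\mu,\nu$ are probability vectors, $u_i,v_j\in\mathbb R^p$ are unit vectors, and $\mathbb E_\mu uu^\top=\mathbb E_\nu vv^\top=:\Sigma$. Moreover, $\|G\|_1\le\Phi(G)\le p\|G\|_1$.*

*Proof.* In any factorization, project the $a_i$ onto the span of the $b_j$. Then project the $b_j$ onto the span of the new $a_i$. This preserves $G$, increases no length, and reduces the dimension to the rank.

All factorizations in that dimension have the form $(Aa_i,A^{-\top}b_j)$. The objective is unchanged by scaling $A$ and tends to infinity with the condition number of $A$. A minimizer therefore exists.

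At a minimizer, put $u_i=a_i/|a_i|$ and $\mu_i\propto|a_i|$, and define $v_j,\nu_j$ likewise. Differentiating along $A=e^{xW}$, for symmetric $W$, gives $\mathbb E_\mu u^\top Wu=\mathbb E_\nu v^\top Wv$. So the second moments agree.

Finally, for independent $u,v$,
$$1\ge\|G\|_1/\Phi(G)=\mathbb E|\langle u,v\rangle|\ge\mathbb E\langle u,v\rangle^2=\operatorname{tr}\Sigma^2\ge1/p.\qquad\square$$

We call this a *balanced representation*. A finitely supported random vector $u$, with $|u|\le1$ and $\Sigma=\mathbb Euu^\top$, is *$\ell$-stable* if
$$\Pr\big(u^\top Wu-\operatorname{tr}W\Sigma>2\operatorname{tr}W^2\Sigma+8y/\ell\big)\le e^{1-y} \tag{4}$$
for all $y>0$ and all symmetric $W$ with $\|W\|_{\rm op}\le1/2$. Orthogonal projections of an $\ell$-stable vector are $\ell$-stable.

**Lemma A.3.** *Let $G\neq0$ have rank at most $p$, and let $\ell\ge2$ and $0<\delta<1$. There are at most $(p/\delta)^\ell$ disjoint rectangles that together carry at least $(1-\delta)\|G\|_1$. In a balanced representation of each, both $u\sim\mu$ and $v\sim\nu$ are $\ell$-stable.*

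*Proof.* Put $\gamma=1-1/\ell$. Among the finitely many partitions of the entries into rectangles $R$, choose one minimizing $\sum_R\Phi(G_R)^\gamma$. This sum is at most $\Phi(G)^\gamma$.

Keep the rectangles with $\Phi(G_R)\ge(\delta/p)^\ell\Phi(G)$. There are at most $(p/\delta)^\ell$ of them. The discarded rectangles satisfy
$$\sum\|G_R\|_1\le\sum\Phi(G_R)^\gamma\Phi(G_R)^{1/\ell}\le(\delta/p)\Phi(G)\le\delta\|G\|_1.$$

Fix a kept rectangle and a set $A$ of its rows with $\alpha=\mu(A)>0$. Let $W$ be as in (4). On the rows in $A$, use the vectors $(I-W)^{1/2}u_i$ and $(I-W)^{-1/2}v_j$. By Cauchy–Schwarz, this submatrix has $\Phi$-value at most $\alpha\phi\,\Phi(G_R)$, where
$$\phi^2=\big(1-\mathbb E[u^\top Wu\mid A]\big)\operatorname{tr}\big((I-W)^{-1}\Sigma\big).$$
The remaining rows have $\Phi$-value at most $(1-\alpha)\Phi(G_R)$. Splitting the rectangle cannot improve the partition, so
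$$(\alpha\phi)^\gamma\ge1-(1-\alpha)^\gamma\ge\gamma\alpha.$$
Since $\gamma\ge1/2$ and $-\log\gamma\le2/\ell$, this gives $\log\phi^2\ge-8\log(e/\alpha)/\ell$.

Now use $(I-W)^{-1}\preceq I+W+2W^2$ and $\log(1+x)\le x$ to obtain
$$\mathbb E[u^\top Wu\mid A]-\operatorname{tr}W\Sigma\le2\operatorname{tr}W^2\Sigma+8\log(e/\alpha)/\ell.$$
Taking $A$ to be the event in (4) proves that inequality. The argument for columns is identical. $\square$

### A.2 The Fourth Moment of a Stable Vector

Throughout, $u'$ denotes an independent copy of $u$.

**Proposition A.4.** *Let $u$ be an $\ell$-stable unit vector in $\mathbb R^p$, with $\ell\geq2$, and put $F=\operatorname{tr}\Sigma^2$. Then*
$$\mathbb E\langle u,u'\rangle^4\lesssim L^9\big(F^2+F/\ell^2\big).$$

We use the fully symmetric tensor
$$\Gamma_{ijkl}=\mathbb Eu_iu_ju_ku_l-\Sigma_{ij}\Sigma_{kl}-\Sigma_{ik}\Sigma_{jl}-\Sigma_{il}\Sigma_{jk}.$$
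Write $\Gamma[a,b]$ for the symmetric matrix obtained by contracting two indices with $a$ and $b$. Put
$$\Xi=\sum_{i,j}\Gamma[e_i,e_j]^2,\qquad h=\|\Xi\|_{\rm op}^{1/2}.$$
Thus $w^\top\Xi w=\|\Gamma(w,\cdot,\cdot,\cdot)\|_F^2$ and $\operatorname{tr}\Xi=\|\Gamma\|_F^2$.

**Lemma A.5.** *Let $u$ be $\ell$-stable in dimension $r\le p$, with $\ell\geq2$. Suppose $\Sigma\preceq\sigma I$, where $\sigma\ge1/p$ and $\tau:=r\sigma\le2$. Then*
$$\mathbb E\langle u,u'\rangle^4\lesssim L^2\sigma^2\tau^2+L^4\sigma\tau/\ell^2+L^3\tau h/\ell. \tag{5}$$

*Proof.* Call an event *negligible* if its probability is $O(Lp^{-10})$. Since $\sigma^2\tau^2\ge p^{-4}$, contributions from such events are absorbed by the first term of (5).

*Step 1: consequences of stability.* For a projection $Q$, apply (4) with $W=Q/2$ to get
$$\Pr\big(|Qu|^2>2\sigma\operatorname{rank}Q+16y/\ell\big)\le e^{1-y}. \tag{6}$$
In particular, $|u|^2\le2\tau+CL/\ell$ outside a negligible event. If $\tau\le L/\ell$, then $\langle u,u'\rangle^2\lesssim L^2/\ell^2$ outside a negligible event, and (5) follows from $\mathbb E\langle u,u'\rangle^2\le\sigma\tau$. So assume $\tau>L/\ell$. Then $|u|^2\le\tau':=C\tau$ outside a negligible event, and $\mathbb E|u|^4\lesssim\tau^2$.

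Integrating (6) gives
$$\mathbb E\exp\big(\tfrac{\ell}{32}(|Qu|^2-2\sigma\operatorname{rank}Q)\big)\le1+e.$$
Let $Y$ be jointly distributed with $u$, and let the projection $Q$ now be a function of $Y$. Apply the Donsker–Varadhan inequality to the joint law of $(u,Y)$ and the product of its marginals. With $I(u;Y)$ the mutual information, this gives
$$\mathbb E|Qu|^2\lesssim\sigma\,\mathbb E\operatorname{rank}Q+\big(1+I(u;Y)\big)/\ell. \tag{7}$$

We also claim that
$$\operatorname{Var}(u^\top Wu)\le\kappa\|W\|_F^2,\qquad \kappa:=C(L\sigma/\ell+\sigma^2)\geq\sigma^2. \tag{8}$$
It suffices to treat symmetric $W$ with $\|W\|_F=1$. Split $W=W_1+W_2$ spectrally, with $W_1$ containing the eigenvalues of magnitude at most $\sqrt{\sigma\ell}$.

Applying (4) to $\pm W_1/(2\sqrt{\sigma\ell})$ shows that $u^\top W_1u$ is within $(1+16y)\sqrt{\sigma/\ell}$ of its mean, except with probability $2e^{1-y}$. Its variance is therefore $O(\sigma/\ell)$.

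The projection $Q$ onto the range of $W_2$ has rank at most $1/(\sigma\ell)$. By (6),
$$\mathbb E(u^\top W_2u)^2\le\mathbb E|Qu|^2|W_2u|^2\lesssim L\sigma/\ell+p^{-10}.$$
This proves (8).

*Step 2: bounds on the tensor.* Define the positive semidefinite matrix
$$S(a)=\mathbb E\big[\langle a,u'\rangle^2u'u'^\top\big],$$
and write $S=S(u)$. The quantity to be bounded is $\mathbb E\,u^\top Su$.

By (8), $\mathbb E\langle w,u'\rangle^4\le2\kappa$ for unit $w$. Cauchy–Schwarz and direct calculation then give
$$\|S\|_{\rm op}\le2\kappa|u|^2,\qquad \mathbb E\operatorname{tr}S\le\sigma\,\mathbb E|u'|^4\lesssim\sigma\tau^2. \tag{9}$$
Since $\Gamma[u,u]=S-(u^\top\Sigma u)\Sigma-2\Sigma uu^\top\Sigma$,
$$S-3\sigma^2|u|^2I\preceq\Gamma[u,u]\preceq S. \tag{10}$$

Let $\mathcal C$ be the covariance operator of $uu^\top$, so that $0\preceq\mathcal C\preceq\kappa I$ by (8). As an operator on matrices, $\Gamma$ sends $W$ to $\mathcal C(W)-\Sigma(W+W^\top)\Sigma$. Its norm is therefore at most $3\kappa$. Symmetry of $\Gamma$ and the inequality $\mathcal C^2\preceq\kappa\mathcal C$ also give
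$$\sum_i|\Gamma[a,e_i]w|^2=\|\Gamma[a,w]\|_F^2\le2\kappa\,w^\top S(a)w+8\sigma^4|a|^2|w|^2. \tag{11}$$

Let $Z,Z'$ be independent standard Gaussian vectors, independent of $u$. Consider the $r\times r^2$ block row
$$\big(\Gamma[Z,e_1],\dots,\Gamma[Z,e_r]\big).$$
It is a Gaussian series whose two variance matrices are $\Xi$ and the square of the operator $\Gamma$. By (F2), its norm is $O(\sqrt L(h+\kappa))$ outside a negligible event. Given $Z$, the square of this norm is the variance parameter of $\Gamma[Z,Z']$. A second use of (F2) shows that, outside a negligible event,
$$\|\Gamma[Z,Z']\|_{\rm op}\le\zeta:=C_1L(h+\kappa), \tag{12}$$
where $C_1$ is a sufficiently large constant.

*Step 3: estimating $S$ from little information.* For a scale $s\ge\sigma^2\tau'$, let
$$Y=(Y',Y'')=\big(u+\sqrt{s/\zeta}\,Z,\ u+\sqrt{s/\zeta}\,Z'\big).$$
Comparing the conditional law of $Y$ with the centered Gaussian gives $I(u;Y)\le\zeta\tau/s$. Define
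$$\hat S=\Gamma[Y',Y'']=\Gamma[u,u]+\sqrt{s/\zeta}\;\Gamma[u,Z+Z']+(s/\zeta)\,\Gamma[Z,Z'].$$

Condition on a value of $u$ with $|u|^2\le\tau'$, and put $D=S+sI$. By (11), $\sum_i\Gamma[u,e_i]^2\preceq8\kappa D$. Multiply the middle term of $\hat S$ on both sides by $D^{-1/2}$. Since $D^{-1}\preceq I/s$, the resulting Gaussian series has variance parameter at most $16\kappa/\zeta$. By (F2), its norm is at most $1/2$ outside a negligible event. The middle term then lies between $-D/2$ and $D/2$.

Combining this with (10) and (12), we have, outside a negligible event,
$$\tfrac12S-5sI\preceq\hat S\preceq2S+2sI. \tag{13}$$

*Step 4: combining the scales.* Put $s_j=2^{1-j}\kappa\tau'$ for $0\le j\le J$, where $J$ is the last index with $s_J\ge\sigma^2\tau'$. Then $J\lesssim L$. Form $Y_j$ and $\hat S_j$ at each scale, using independent noise.

Let $V_j$ be the span of the eigenvectors of $\hat S_j$ with eigenvalue above $4s_j$. Let $Q_j$ project onto $V_0+\dots+V_j$. Outside a negligible event, $|u|^2\le\tau'$ and (13) holds at every scale. In that case:

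- Every unit $w\in V_j$ has $w^\top Sw>s_j$. Hence $\dim V_j\le\operatorname{tr}S/s_j$ and $\operatorname{rank}Q_j\le2\operatorname{tr}S/s_j$.
- Every $w\perp V_j$ has $w^\top Sw\le18s_j|w|^2$.
- By (9), $\|S\|_{\rm op}\le s_0$.

Decompose
$$u=Q_0u+\sum_{j=1}^J(Q_j-Q_{j-1})u+(I-Q_J)u.$$
The triangle inequality for $w\mapsto|S^{1/2}w|$, followed by Cauchy–Schwarz, gives on the same event
$$u^\top Su\lesssim L\Big(\sum_{j=0}^Js_j|Q_ju|^2+s_J|u|^2\Big). \tag{14}$$

The projection $Q_j$ is a function of $(Y_0,\dots,Y_j)$, whose mutual information with $u$ is at most $2\zeta\tau/s_j$. Also $s_j\lesssim\zeta\tau$. So (7) and (9) yield
$$s_j\,\mathbb E|Q_ju|^2\lesssim\sigma^2\tau^2+\zeta\tau/\ell.$$
Moreover, $s_J\mathbb E|u|^2\lesssim\sigma^2\tau^2$. Taking expectations in (14) gives
$$\mathbb E\,u^\top Su\lesssim L^2\sigma^2\tau^2+L^3\tau(h+\kappa)/\ell.$$
Substituting the value of $\kappa$ and using $L/\ell<\tau$ proves (5). $\square$

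*Proof of Proposition A.4.* For a subspace $V$ with orthogonal projection $\Pi_V$, put $M(V)=\mathbb E\langle\Pi_Vu,\Pi_Vu'\rangle^4$. By Minkowski's inequality, $M^{1/4}$ is subadditive over orthogonal sums.

First fix a subspace $U$ on which $\Sigma\preceq\sigma I$, with $\sigma\ge1/p$ and $\sigma\dim U\le2$. Define
$$\psi(r)=L^2r^2\sigma^4+L^6r\sigma^2/\ell^2,\qquad \rho=\sup_{0\ne V\subseteq U}\frac{M(V)}{\psi(\dim V)}<\infty.$$
We show that $\rho\lesssim1$.

Take $V\subseteq U$ of dimension $r$, and form $\Gamma$ and $\Xi$ for $\Pi_Vu$. The fourth-moment tensor of $\Pi_Vu$ has squared Frobenius norm $M(V)$. Therefore
$$\operatorname{tr}\Xi\le\big(\sqrt{M(V)}+3r\sigma^2\big)^2\lesssim(\rho+1)\psi(r).$$
Split $V=V'\oplus V''$, where $V'$ is spanned by the top $\lfloor r/2\rfloor$ eigenvectors of $\Xi$ and $V''$ by the rest. Then $M(V')\le\rho\,\psi(r)/2$.

The tensor of $\Pi_{V''}u$ is the restriction of $\Gamma$ to $V''$. Its parameter $h$ thus satisfies $h^2\le2\operatorname{tr}\Xi/r$. Lemma A.5 gives
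$$M(V'')\lesssim\psi(r)+L^3\frac{r\sigma}{\ell}\sqrt{\frac{(\rho+1)\psi(r)}{r}}\lesssim\sqrt{\rho+1}\,\psi(r).$$
Using subadditivity and taking the supremum over $V$, we get
$$\rho^{1/4}\le(\rho/2)^{1/4}+C(\rho+1)^{1/8}.$$
Hence $\rho\lesssim1$.

Now put $\sigma_j=2^j/p$. Let $U_0$ be the spectral subspace of $\Sigma$ for $[0,\sigma_0]$. For $j\geq1$, let $U_j$ be the spectral subspace for $(\sigma_j/2,\sigma_j]$. Only $O(L)$ of these are nonzero. Since $\operatorname{tr}\Sigma=1$, they satisfy $\sigma_j\dim U_j\le2$ and
$$\sum_j\sigma_j^2\dim U_j\le1/p+4F\le5F.$$
Subadditivity now gives
$$M(\mathbb R^p)\lesssim L^3\sum_jM(U_j)\lesssim L^5F^2+L^9F/\ell^2.\qquad\square$$

### A.3 Proof of Theorem A.1

Assume $G\neq0$. Define the odd function
$$\varphi(x)=\frac2\pi\int_0^x\Big(\frac{\sin y}{y}\Big)^2dy.$$
It increases to one, and $1-\varphi(x)\le2/(\pi x)$ for $x>0$. Consequently,
$$|\varphi|\le1,\qquad x\varphi(x)\ge|x|-1,\qquad x\varphi(x)\ge c\min(|x|,x^2). \tag{15}$$
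Comparison with $(\sinh y/y)^2$ shows that its Taylor coefficients $c_m$ satisfy $\sum_m|c_m|k^m\le e^{2k}$. For unit vectors $u_i,v_j$, the matrix $\varphi(k\langle u_i,v_j\rangle)$ therefore has $\gamma_2\le e^{2k}$.

Apply Lemma A.3, with $\ell$ and $\delta$ chosen below. On the nonzero rows and columns of each kept rectangle, set $H_{ij}=\varphi(k\langle u_i,v_j\rangle)$. Set all other entries to zero. Then
$$\gamma_2(H)\le(p/\delta)^\ell e^{2k}. \tag{16}$$

Within a kept rectangle, let $t=\langle u,v\rangle$ for independent $u\sim\mu$ and $v\sim\nu$. The fraction of the rectangle's absolute mass captured by $H$ is $\mathbb E[t\varphi(kt)]/\mathbb E|t|$. We have $\mathbb Et^2=F\ge1/p$. Cauchy–Schwarz for the two fourth-moment tensors and Proposition A.4 give
$$\mathbb Et^4=\langle\mathbb Eu^{\otimes4},\mathbb Ev^{\otimes4}\rangle\lesssim L^9F(F+\ell^{-2}). \tag{17}$$

*Case $1<\lambda\le4$.* Choose $\delta=(\lambda-1)/8$ and $\ell=2\sqrt p$. By Hölder's inequality and (17),
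$$\mathbb E|t|\ge F^{3/2}/(\mathbb Et^4)^{1/2}\ge c/(L^5\sqrt p).$$
With $k=CL^5\sqrt p/\delta$, (15) gives
$$\mathbb E[t\varphi(kt)]\ge\mathbb E|t|-1/k\ge(1-\delta)\mathbb E|t|.$$
So $H$ captures a fraction at least $(1-\delta)^2\ge1/\lambda$ of $\|G\|_1$.

*Case $\lambda>4$.* Choose $\delta=1/2$ and $k=\ell=2+CL^5\sqrt p/\lambda$. If $\mathbb E|t|\ge2/\ell$, then (15) shows that half the rectangle's mass is captured. Otherwise, (15), Cauchy–Schwarz and (17) give
$$\mathbb E[t\varphi(\ell t)]\gtrsim\mathbb E\frac{t^2}{|t|+1/\ell}\ge\frac{F^2}{\sqrt{F\,\mathbb Et^4}+F/\ell}\gtrsim L^{-5}\min(\ell F,\sqrt F).$$
Here $\sqrt F\ge\max(p^{-1/2},\mathbb E|t|)$ and $\ell\,\mathbb E|t|<2$. The minimum is therefore at least $\ell\,\mathbb E|t|/(2\sqrt p)$. For large $C$, each kept rectangle contributes at least a fraction $2/\lambda$ of its mass. These rectangles carry at least half of $\|G\|_1$.

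In both cases, (16) gives the stated bound on $\gamma_2(H)$. $\square$

### A.4 Proof of Theorem 4.1

We may assume $\lambda\le3+\sqrt p$, since the result at that value implies it for larger values. Put
$$\beta=\frac2{\lambda+1},\qquad \eta=\frac{\beta-1/\lambda}3=\frac{\lambda-1}{3\lambda(\lambda+1)}.$$
Let $\Delta_1,\dots,\Delta_n$ be an $\eta$-net of the unit sphere of $E$, with $n\le(3/\eta)^p$.

Choose densities for a basis of $E$ with respect to a common finite measure. Let $g_i$ be the corresponding linear combination for $\Delta_i$. Partition $\mathcal X$ according to the pattern $(\mathbf 1\{g_i(x)\ge0\})_{i\le n}$. Homogeneous halfspaces in $\mathbb R^p$ have VC dimension $p$, so Sauer's lemma gives at most $(n+1)^p$ cells $X_j$.

The matrix $G_{ij}=\Delta_i(X_j)$ has rank at most $p$. Each row has absolute sum one, because $g_i$ does not change sign within a cell.

Let $M$ be the bound on $\gamma_2$ in Theorem A.1 for the factor $1/\beta$. Let $\mathcal H$ be the compact convex set of matrices with entries in $[-1,1]$ and $\gamma_2\le M$. For any probability vector $w$, Theorem A.1 applies to $(w_iG_{ij})$ and gives
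$$\max_{H\in\mathcal H}\sum_iw_i\sum_jG_{ij}H_{ij}\ge\beta.$$
By the minimax theorem, a single $H\in\mathcal H$ satisfies $\sum_jG_{ij}H_{ij}\ge\beta$ for every $i$.

By (F1), there are $\tilde a_i,b_j\in\mathbb R^K$ with $|\langle\tilde a_i,b_j\rangle-H_{ij}|\le\eta$ and
$$K\lesssim M^2\eta^{-2}p\log(n+1).$$
This width satisfies (3). Define $z(x)=b_j$ on $X_j$, and $a_i=\tilde a_i/(1+\eta)$. Then $f_i=\langle a_i,z\rangle$ is bounded by one everywhere.

Finally, let $\Delta\in E$ have norm one, and choose $i$ with $\|\Delta-\Delta_i\|\le\eta$. Then
$$\Delta f_i\ge\frac{\beta-\eta}{1+\eta}-\eta\ge\beta-3\eta=\frac1\lambda.\qquad\square$$

### A.5 Proofs of Lemma 3.1 and the Corollaries

*Proof of Lemma 3.1.* Equal embeddings imply $(1-\varepsilon)(P-P')f=\varepsilon(Q'-Q)f$ for all $f\in\mathcal F_z$. This gives the inequality.

For the converse, let $\mathcal D$ be the set of all vectors $Q'z-Qz$. It is convex and symmetric, and its support function at $a$ is the oscillation of $\langle a,z\rangle$. Centering that function at the midpoint of its range shows that
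$$|\langle a,(P-P')z\rangle|\le\tfrac12\|P-P'\|_z\operatorname{osc}\langle a,z\rangle.$$
Under strict inequality, $\frac{1-\varepsilon}{\varepsilon}(P-P')z$ thus lies in $\rho\overline{\mathcal D}$ for some $\rho<1$. Since zero is in the relative interior of $\mathcal D$, this vector lies in $\mathcal D$.

For part 2, output any parameter compatible with the observed embedding. By part 1, its law is within $2\lambda\varepsilon/(1-\varepsilon)\le2\lambda\varepsilon/(1-\lambda\varepsilon)$ of the true law. By (1), the two laws have a common $\lambda\varepsilon$-contamination. On that input, every estimator errs by at least half the distance between the parameters for one of them. $\square$

*Proof of Corollary 4.2.* Write $D(P,P')=\max_i|(P-P')f_i|$. Hoeffding's inequality and a union bound control the clean sample. Replacements move each average by at most $2\varepsilon$. So, with probability at least $1-\alpha$,
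$$D(\hat P_N,P_{\theta_0})\le e_N:=2\varepsilon+\sqrt{2\log(2n/\alpha)/N}.$$
By (2) and the triangle inequality, $D(P_{s^*},P_{\theta_0})\le\|P_s-P_{\theta_0}\|+2e_N$ for every $s$. Mixtures of laws in the finite-dimensional space $E$ remain in $E$. Theorem 4.1 therefore applies to $P_{s^*}-P_{\theta_0}$. $\square$

*Proof of Corollary 4.3.* Apply Theorem 4.1, with factor $\lambda'=(1+\lambda)/2$, to the range $E$ of the derivative at $\theta_0$. Fix $\eta>0$. On a sufficiently small ball around $\theta_0$,
$$P_\theta-P_{\theta'}=\Delta+R,\qquad\Delta\in E,\quad\|R\|\le\eta\|\Delta\|.$$
The inflation factor there is at most $(1+\eta)/(1/\lambda'-\eta)$. This is at most $\lambda$ for small $\eta$. $\square$

## Appendix B. Proofs of Theorems 4.4 and 6.1

### B.1 Averaging around a Random Axis

**Lemma B.1.** *Let $d\ge4$. Let $(P^v)_{|v|=1}$ be laws on $\mathbb R^d\setminus\{0\}$ such that every orthogonal map $O$ sends $P^v$ to $P^{Ov}$. Suppose $\Delta^v=P^v-P^{-v}$ is nonnegative on $\{\langle x,v\rangle>0\}$. Put $\tau=\int\langle x,v\rangle/|x|\,dP^v$. If $z$ has width $K$ and $\log(2Kd)\le\sqrt d$, then some $v$ satisfies*
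$$\|\Delta^v\|_z\lesssim\tau\log(2Kd)+\|\Delta^v\|/d.$$

*Proof.* Let $A_{\rho,t}f(v)$ be the average of $f$ over $\{x:|x|=\rho,\ \langle x,v\rangle=\rho t\}$. By the Funk–Hecke formula, this operator multiplies spherical harmonics of degree $m$ by a polynomial $G_m(t)$ of degree $m$. Laplace's representation is
$$G_m(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,W\big)^m,$$
where $W$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Both formulas are in Atkinson and Han (2012, Chapter 2).

Put $k=\lceil C\log(2Kd)\rceil\ge2$. Splitting on the event $|W|\le1/2$ gives, for $m>k$ and $|t|\le1/2$,
$$|G_m(t)|\le\omega:=2^{-k/2}+2e^{-(d-1)/8}.$$

Fix $0<t\le1/4$. Bernstein's inequality shows that every polynomial $g$ of degree at most $k$ satisfies
$$|g(t)-g(-t)|\le5kt\sup_{[-1/2,1/2]}|g|.$$
By Hahn–Banach, there is a signed measure $\pi$ on $[-1/2,1/2]$, with $\|\pi\|\le5kt$, such that $\xi=\delta_t-\delta_{-t}-\pi$ annihilates these polynomials. For $|f|\le1$ and uniform $v$, Parseval's identity then gives
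$$\mathbb E_v\Big|\int A_{\rho,y}f(v)\,d\xi(y)\Big|\le(2+2k)\,\omega.$$

Choose an Auerbach basis of $\mathcal F_z$ in the supremum norm. It has at most $K+1$ elements, each of norm one, and every function in the unit ball has coefficients of magnitude at most one. Hence
$$\mathbb E_v\sup_{f\in\mathcal F_z,\,|f|\le1}\big|A_{\rho,t}f(v)-A_{\rho,-t}f(v)\big|\le5kt+(K+1)(2+2k)\,\omega\le5kt+C/d.$$
The same bound holds for $t>1/4$, because the left side is at most two.

Integrate over $(\rho,t)$ with respect to the image of the positive part of $\Delta^v$. This measure does not depend on $v$. Its mass is $\|\Delta^v\|/2$, and its integral of $t$ is $\tau$. We obtain the stated bound for $\mathbb E_v\|\Delta^v\|_z$, and hence for some $v$. $\square$

*Proof of Theorem 4.4.* If $K<d$, the linear map $v\mapsto(P_v-P_{-v})z$ has a nontrivial kernel, so $\Lambda(z)=\infty$. Otherwise $\log(2Kd)\le2\log(2K)$. If $\log(2Kd)>\sqrt d$, the claim follows from $\Lambda(z)\ge1$.

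In the remaining case, apply Lemma B.1 with $P^v=P_v$. Here $\tau=1/d$ and $\|\Delta^v\|=2\,\mathbb E|x_1|\asymp d^{-1/2}$. So some $v$ has $\|\Delta^v\|_z/\|\Delta^v\|\lesssim\log(2K)/\sqrt d$. $\square$

### B.2 Proof of Theorem 6.1

*Lower bound.* Take $P^v=\mathcal N(bv,I_d)$, so that $\|\Delta^v\|\le2b$. For $r>0$, the function $y\mapsto y/\sqrt{y^2+r^2}$ is odd and $1/r$-Lipschitz. Conditioning on the Gaussian component $g_\perp$ orthogonal to $v$ gives
$$\tau\le b\,\mathbb E|g_\perp|^{-1}\le b/\sqrt{d-3}.$$
Use Lemma B.1 when $\log(2Kd)\le\sqrt d$, and the bound $\|\Delta^v\|_z\le2b$ otherwise. In both cases some $v$ satisfies
$$\|\Delta^v\|_z\lesssim\frac{b}{1+\sqrt d/\log(2Kd)}.$$

Choose $b=c\,\varepsilon(1+\sqrt d/\log(2Kd))$ with $c$ small. Then $b\le2\sqrt d$ and $\|\Delta^v\|_z<2\varepsilon$. By Lemma 3.1, the parameters $\pm bv$ can produce the same contaminated embedding. Every $T$ errs by at least $b$ for one of them.

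*Upper bound.* Put
$$R=3\sqrt d+\sqrt{2\log(1/\varepsilon)},\qquad a=\min\Big(1,\frac{\log K}{4R}\Big).$$
Each clean law gives mass at most $\varepsilon$ to $\{|x|>R\}$. Take an $\varepsilon$-net of $\{|x|\le R\}$ and an $\varepsilon/R$-net of $\{|\xi|\le a\}$. By their power series, the matrices $\cos\langle\xi,x\rangle$ and $\sin\langle\xi,x\rangle$ on these nets have $\gamma_2\le e^{aR}$.

Apply (F1) to both matrices with error $\varepsilon$. Define features by rounding $x$ to its net, and set them to zero outside the ball. Their number is at most
$$Ce^{2aR}\varepsilon^{-2}d\log(R/\varepsilon).$$
This is at most $K$ when $K\ge(d/\varepsilon)^C$, because $e^{2aR}\le\sqrt K$.

From the embedding of any law $P$, we can now evaluate $\int_{|x|\le R}e^{\mathrm i\langle\xi,x\rangle}dP$ within $4\varepsilon$, for all $|\xi|\le a$. If $P$ is an $\varepsilon$-contamination of $P_\theta$, this estimate is within $7\varepsilon$ of $e^{\mathrm i\langle\xi,\theta\rangle-|\xi|^2/2}$. Output any $\theta'$ that fits to this accuracy. Then
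$$\big|e^{\mathrm i\langle\xi,\theta-\theta'\rangle}-1\big|\le14\sqrt e\,\varepsilon<2\qquad\text{for all }|\xi|\le a.$$
Taking $\xi$ along $\theta-\theta'$ shows first that $a|\theta-\theta'|<\pi$, and then that $a|\theta-\theta'|\lesssim\varepsilon$. Finally, $1/a\lesssim1+\sqrt d/\log K$, since $\log K\ge\log(1/\varepsilon)\geq1$. $\square$
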